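\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\avg}{\operatorname*{avg}}
\allowdisplaybreaks

\begin{document}

\title{On the Optimality of the Trigonometric Moment Method\\ for Linear Semi-Infinite Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The trigonometric moment method replaces a linear semi-infinite program with periodic $C^r$ data by a semidefinite program of size $K$, with an error of order $K^{-r}$. In this paper, we prove that no semidefinite program achieves a better exponent for all fixed numbers of variables. For every $\delta>0$ we construct a single $C^r$ constraint system, with a number of variables depending only on $\delta$, for which every semidefinite program of large size $K$ has error at least $K^{-r(1+\delta)}$ for some linear objective. A corresponding minimax bound holds for every class of data defined by a rate of trigonometric approximation, including analytic data. Both results come from a lower bound for the sparse trigonometric moment problem: for an explicit set of boundedly many frequencies below $M$, every semidefinite description of the moments with accuracy $M^{-\delta}$ has size at least $M^{1-\delta}$.

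\medskip
\noindent{\bf Keywords:} Semi-Infinite Program $\cdot$ Trigonometric Moment $\cdot$ Semidefinite Program $\cdot$ Lower Bound

\noindent{\bf Mathematics Subject Classification:} 90C34 $\cdot$ 90C22 $\cdot$ 42A70
\end{abstract}

\section{Introduction}\label{sec1}

This paper concerns the size of the semidefinite programs needed to solve a linear semi-infinite program to a given accuracy. The classical way to make such a program finite is to discretize its index set \cite{HK}. When the index set is an interval or a circle, one can instead approximate the data by polynomials and write the polynomial constraint exactly as a semidefinite constraint. Papp \cite{Papp} does this with interpolants. Xu, Desai and Yan \cite{XDY} do it with truncated Fourier series and the trigonometric moment problem. With truncation factor $K$, they obtain the error $O(\ln K/K)$ for Lipschitz data, and $O(\ln K/K^{r})$ when the derivatives of order $r-1$ are Lipschitz.

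These rates are inherited from approximation theory, and it is not clear that they are limits of semidefinite programming. Only the feasible set has to be approximated, and it is a convex set of fixed dimension. Moreover, a Toeplitz matrix of order $K$ carries $O(K)$ parameters, while a general semidefinite program of size $K$ carries about $K^4$. One might therefore hope for a rate such as $K^{-2r}$ or $K^{-4r}$. We prove that no exponent larger than $r$ is valid in all dimensions, even if the constant in the error bound may depend on the instance.

Section \ref{sec2} states the results and compares them with earlier work. Section \ref{sec3} formulates the underlying theorem on trigonometric moments and collects three known tools. In Section \ref{sec4}, we transform an arbitrary small semidefinite program into a factorization with a restricted spectrum. Section \ref{sec5} shows that such a factorization must make an error, and deduces the minimax theorem. Section \ref{sec6} gives a single hard example, and Section \ref{sec7} lists what remains open.

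\section{Motivation, Contributions, and Notations}\label{sec2}

Let $a=(a_1,\ldots,a_n)$ consist of continuous $2\pi$-periodic functions. We study the program
\[
(P)\quad \min\ c^\top x\quad \text{s.t.}\quad \sum_{j=1}^n a_j(t)x_j\le 1\ \ \forall t\in[0,2\pi],\qquad x\in[-1,1]^n,
\]
and denote its feasible set by $F(a)$. The origin is a Slater point, and the box keeps the solutions bounded. Thus the lower bounds below are not caused by a failure of either property.

\begin{defi}
A \emph{semidefinite program of size $K$} in the variable $x\in\R^n$ is a feasible set
\[
F'=\{x:\ \exists u\ \text{ such that }\ (x,u)\in\mathcal L,\ \ \mathcal M(x,u)\succeq0\},
\]
where $\mathcal L$ is an affine space and $\mathcal M$ is an affine map into the Hermitian matrices of order at most $K$. Its \emph{error} for $(P)$ is
\[
\sup_{\|c\|=1}\Big|\inf_{x\in F'}c^\top x-\min_{x\in F(a)}c^\top x\Big|,
\]
which is the Hausdorff distance between $F'$ and $F(a)$. We write $E_K(a)$ for the infimum of the errors of all semidefinite programs of size $K$.
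\end{defi}

Auxiliary variables and linear equations are free. Several matrix or scalar inequalities count with their total order. The coefficients may depend on $a$ in any way, and no bound on their magnitude or on the cost of computing them is imposed. The only restriction is that, as in \cite{Papp,XDY}, the constraints do not depend on $c$. Without this restriction one could write the optimal solution into the program.

Given a sequence $e=(e_d)_{d\ge0}$ with $1\ge e_0\ge e_1\ge\cdots>0$, let $\mathcal A_n(e)$ be the class of data such that $|a_j|\le2$ and, for every $d$, each $a_j$ is within uniform distance $e_d$ of a trigonometric polynomial of degree at most $d$. Our main results are the following.

\begin{thm}\label{thm-class}
For every $0<\delta\le1$ there is an $n_0(\delta)\le\exp(C\delta^{-7})$, with $C$ absolute, such that the following holds. If $n\ge n_0(\delta)$ and $K$ is large enough in terms of $\delta$ and $n$, then, for every sequence $e$,
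\[
K^{-\delta}\,e_{\lceil K^{1+\delta}\rceil}\ \le\ \sup_{a\in\mathcal A_n(e)}E_K(a)\ \le\ n^{3/2}\,e_{K-2n-1}.
\]
\end{thm}

\begin{thm}\label{thm-single}
Let $0<\delta\le1$, $n\ge n_0(\delta)$, and let $r\ge1$ be an integer. There are periodic data $a_1,\ldots,a_n\in C^r$ such that
\[
E_K(a)\ge K^{-r(1+\delta)}\qquad\text{for all sufficiently large }K.
\]
\end{thm}

The upper bound in Theorem \ref{thm-class} is the method of \cite{XDY}, with best approximations in place of Fourier partial sums. The lower bounds are our contribution.

Let $\rho_n(r)$ be the supremum of the exponents $\rho$ such that $E_K(a)=O(K^{-\rho})$ for all $C^r$ data in $n$ variables. Jackson's theorem \cite{Jackson} and the two theorems give
\[
r\ \le\ \rho_n(r)\ \le\ r\big(1+O((\ln n)^{-1/7})\big)\qquad (n\to\infty).
\]
Hence the exponents proved in \cite{XDY} are the largest ones valid for every $n$. For the analytic class $e_d=\exp(-d)$, Theorem \ref{thm-class} shows that accuracy $\varepsilon$ requires size at least a constant multiple of $(\ln(1/\varepsilon))^{1/(1+\delta)}$, while the moment method uses size $O(\ln(1/\varepsilon))$.

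Lower bounds for semidefinite programs are usually proved through the factorization theorem of Yannakakis \cite{Yan} and Gouveia, Parrilo and Thomas \cite{GPT}. In fixed dimension, the available arguments count parameters \cite{BDP,GRT} or bound algebraic degrees \cite{FS}. Counting yields about the fourth root of the number of parameters of the instance, so it cannot exclude the rate $K^{-4r}$. The degree bound is logarithmic. The strong bounds of Lee, Raghavendra and Steurer \cite{LRS}, and the recent exponential bound for matchings \cite{OAI}, concern growing dimension. So does the bound of Averkov \cite{Av} on the order of the blocks. For linear programs, Kwan, Sauermann and Zhao \cite{KSZ} obtained a nearly linear lower bound, for exact formulations in slowly growing dimension. We know of no published lower bound that approaches the rates of \cite{XDY} for fixed $n$.

Our proof borrows several ideas. The plan of restricting an arbitrary factorization at random, so that it becomes a sum of squares of simple functions, is from \cite{LRS}. The use of a polynomial that is not a sum of squares as a local obstruction to all semidefinite descriptions is due to Scheiderer \cite{Sch}. Our division into blocks on which a factorization is either spread out or concentrated is a matrix analogue of the decompositions used for linear programs in \cite{KMR}.

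Two further steps allow us to lose only an arbitrarily small part of the exponent. First, we apply the matrix Fej\'er--Riesz theorem to one variable at a time, which makes a factor band-limited in some of its variables. Second, we construct an obstruction that works even if only a small fraction of the variables are band-limited, and even if this set of variables changes from term to term.

\medskip
\noindent{\bf Notations and Symbols:}
The imaginary unit is $i$, and $X^*$ is the conjugate transpose of $X$. We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. The uniform average over a finite set is $\avg$. Angles are taken modulo $2\pi$, and $\Z_R=\Z/R\Z$. The \emph{spectrum} of a function is the set of frequencies with a nonzero Fourier coefficient.

\section{The Sparse Trigonometric Moment Problem}\label{sec3}

For positive integers $L,l,D$, put
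\[
\Omega(L,l,D)=\Big\{\sum_{j=0}^{l-1}d_jL^j:\ d_j\in\Z,\ \ \sum_j|d_j|\le D\Big\}.
\]
This set has at most $(2l+1)^D$ elements, and its cardinality does not depend on $L$ once $L>2D$. Let $\mathcal P(\Omega)$ be the set of real trigonometric polynomials $f$ with spectrum in $\Omega$ and $0\le f\le1$.

\begin{thm}\label{thm-sparse}
For every integer $k\ge4$ there are $l$ and $D$, with $(2l+1)^D\le\exp(Ck^7)$, such that the following holds for all large $L$. Put $M=L^l$ and $\Omega=\Omega(L,l,D)$. If $A(t)$ and $B(f)$ are positive semidefinite matrices of order $K$ with
\[
|\Tr(A(t)B(f))-f(t)|\le M^{-1/k}\qquad\text{for all } t\in\tfrac{2\pi}{M}\Z,\ \ f\in\mathcal P(\Omega),
\]
then $K\ge M^{1-3/k}$.
\end{thm}

The proof occupies Sections \ref{sec4} and \ref{sec5}. The theorem is linked to semidefinite programs by the following form of the factorization theorem \cite{GPT,Yan}.

\begin{lem}\label{lem-fact}
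Suppose that a semidefinite program $F'$ of size $K$ has Hausdorff distance less than $\varepsilon$ from a set $F$. Let $x_\beta\in F$, and let $s_\alpha$ be affine functions that are nonnegative on $F$ and $\varrho$-Lipschitz. Then there are $A_\alpha,B_\beta\succeq0$ of order $K+1$ with
$|\Tr(A_\alpha B_\beta)-s_\alpha(x_\beta)|\le2\varrho\varepsilon$.
\end{lem}

\begin{proof}
Replace $\mathcal L$ by the affine hull of the feasible pairs $(x,u)$, and restrict $\mathcal M$ to its range at a relative interior point. This leaves $F'$ unchanged and makes the matrix inequality strictly feasible. Since $s_\alpha+\varrho\varepsilon\ge0$ on $F'$, semidefinite duality gives $A'_\alpha\succeq0$ and $\tau_\alpha\ge0$ with
\[
s_\alpha(x)+\varrho\varepsilon=\Tr(A'_\alpha\mathcal M(x,u))+\tau_\alpha\qquad\text{on }\mathcal L.
\]
Choose a feasible pair $(x'_\beta,u_\beta)$ with $\|x'_\beta-x_\beta\|\le\varepsilon$. Take $A_\alpha=A'_\alpha\oplus\tau_\alpha$ and $B_\beta=\mathcal M(x'_\beta,u_\beta)\oplus1$, padded with zeros if necessary.
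\end{proof}

\begin{cor}\label{cor-moment}
In the setting of Theorem \ref{thm-sparse}, consider the set of vectors
\[
\Big(\int\cos(\omega t)\,\mu(dt),\ \int\sin(\omega t)\,\mu(dt)\Big)_{\omega\in\Omega,\ \omega>0},
\]
where $\mu$ ranges over the probability measures on the circle. For large $L$, every semidefinite program within Hausdorff distance $M^{-2/k}$ of this set has size at least $M^{1-3/k}-1$.
\end{cor}

\begin{proof}
Apply Lemma \ref{lem-fact} to the moments of the point masses and to the affine functions $\int f\,d\mu$, $f\in\mathcal P(\Omega)$. Their Lipschitz constants are bounded independently of $L$. Then apply Theorem \ref{thm-sparse}.
\end{proof}

\begin{rem}
The Toeplitz criterion describes the same set exactly by one matrix of order $DL^{l-1}+1\le M$. Only boundedly many of its diagonals are prescribed, but by Corollary \ref{cor-moment} its order is nearly the least possible. This contrasts with the small descriptions that sparsity provides in other situations \cite{FSP}.
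\end{rem}

We will use two more known results.

\begin{lem}[Matrix Fej\'er--Riesz theorem \cite{Ros}]\label{lem-FR}
A matrix-valued trigonometric polynomial of degree at most $\Delta$ that is positive semidefinite for all real $x$ equals $G(x)G(x)^*$, where $G(x)=\sum_{\xi=0}^{\Delta}G_\xi e^{i\xi x}$ has square coefficients.
\end{lem}

\begin{lem}[Matrix Khintchine inequality \cite{Bu,MJCFT}]\label{lem-Kh}
If the $X_u$ are Hermitian, the $\epsilon_u$ are independent uniform signs, and $q$ is a positive integer, then
$\E\Tr\big(\sum_u\epsilon_uX_u\big)^{2q}\le(2q)^q\Tr\big(\sum_uX_u^2\big)^q$.
\end{lem}

Suppose that the $X_u$ have order $d$, and let $Y=\sum_u\zeta_uX_u$, where the $\zeta_u$ are independent and uniform on the unit circle. Replace $\zeta_u$ by $\epsilon_u\zeta_u$, which has the same law, and apply Lemma \ref{lem-Kh} to the real and imaginary parts of the $\zeta_u$. The triangle inequality for the Schatten norm gives
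\begin{equation}\label{eq-kh}
\E\Tr(YY^*)^q\le(8q)^q\,d\,\Big\|\sum_uX_u^2\Big\|^q .
\end{equation}

\section{Transforming a Small Semidefinite Program into a Band-Limited Factorization}\label{sec4}

Fix $k\ge4$ and define the constants
\[
s=2k^3,\quad p=ks,\quad q=2k(2p+3),\quad g=432k^2p^2(2q+1),\quad l=pg,\quad D=12kq.
\]
Since $D=O(k^6)$ and $l$ is polynomial in $k$, we have $(2l+1)^D\le\exp(Ck^7)$. The quantities that grow with $L$ are
\[
N=L^g,\qquad M=N^p,\qquad \kappa=N^{1-1/k},\qquad \Delta=L^{2q+1},
\]
and a prime $R\in[\Delta^{26k},2\Delta^{26k}]$. Put $\eta=4RN^{-1/(4k)}$. As $R\le\Delta^{27k}$, we have
\begin{equation}\label{eq-par}
N\ge R^{16kp^2},\qquad \kappa^{-1}\le\eta\le4R^{1-4p^2}.
\end{equation}
Until the end of the proof of Theorem \ref{thm-sparse}, $L$ is large and implied constants depend only on $k$.

Let $T_j$ be the set of the $N^j$ angles in $\frac{2\pi}{N^j}\Z$. The map $t\mapsto Nt$ sends $T_j$ onto $T_{j-1}$. Each of its fibres consists of $N$ equally spaced angles, and $\avg_{Nt=\tau}$ denotes the average over the fibre of $\tau$. We also use the Fej\'er kernel $\Phi(x)=\sum_{|\theta|<R}(1-|\theta|/R)e^{i\theta x}$, which satisfies
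\begin{equation}\label{eq-fejer}
0\le\Phi(x)\le\min\Big\{R,\frac{\pi^2}{Rx^2}\Big\}\quad(|x|\le\pi),\qquad \sum_{z\in\Z_R}\Phi\Big(\frac{2\pi z}{R}-x\Big)=R .
\end{equation}

The first lemma finds a sparse polynomial $\varphi$ such that a given matrix function, pushed forward by $\varphi$, has almost no high frequencies.

\begin{lem}\label{lem-seed}
Let $1\le j\le p$. Let $X(t)\succeq0$, $t\in T_j$, have order at most $N^{p+1}$, with $\|X(t)\|\le\kappa$ and $\avg_{Nt=\tau}X(t)\preceq I$ for all $\tau\in T_{j-1}$. Then there is a real trigonometric polynomial $\varphi$, with spectrum in $\Omega(L,g,2q)$ and $|\varphi|\le p^{-2k}$, such that
\[
\Big\|\avg_{Nt=\tau}X(t)e^{-i\theta\varphi(t)}\Big\|\le N^{-1/(4k)}
\]
for all $\tau\in T_{j-1}$ and all integers $\theta$ with $\Delta<|\theta|<R$.
\end{lem}

\begin{proof}
Let $\psi_1,\ldots,\psi_m$ be the functions $\cos\omega t$ and $\sin\omega t$ with $0<\omega\in\Omega(L,g,2q)$, so that $m=O(1)$. Take
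\[
\varphi=\frac{1}{mp^{2k}}\sum_{u=1}^m\gamma_u\psi_u,
\]
where the $\gamma_u$ are independent with density $(1-\cos x)/(\pi x^2)$. Their characteristic function is $\max\{1-|x|,0\}$. With a positive probability that does not depend on $L$, all $|\gamma_u|\le1$, and then $|\varphi|\le p^{-2k}$.

Fix $\tau$ and $\theta$, and put $\zeta_t=e^{-i\theta\varphi(t)}$ for $t$ in the fibre of $\tau$. We claim that
\begin{equation}\label{eq-indep}
\E\,\zeta_{t_1}\cdots\zeta_{t_q}\bar\zeta_{t'_1}\cdots\bar\zeta_{t'_q}=0
\end{equation}
unless the signed measure $\nu=\sum_u\delta_{t_u}-\sum_u\delta_{t'_u}$ is zero.

Suppose that $\nu\ne0$, and fix $t^0$ in its support. Any other point $t'$ of the support has $t^0-t'=2\pi L^bv/L^g$, where $0\le b<g$ and $L$ does not divide $v$. For $\omega(t')=L^{g-1-b}$, this gives $|e^{i\omega(t')t^0}-e^{i\omega(t')t'}|\ge4/L$. Consider
\[
\Pi(t)=\prod_{t'}\big(e^{i\omega(t')t}-e^{i\omega(t')t'}\big).
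\]
It has $d\le2q-1$ factors, its spectrum lies in $\Omega(L,g,2q)$, and the absolute values of its coefficients sum to at most $2^d$. Since $\nu$ has integer masses, $|\int\Pi\,d\nu|\ge(4/L)^d$. Hence $|\int e^{i\omega t}d\nu|\ge L^{1-2q}$ for some $\omega$ in the spectrum, and $\omega\ne0$ because $\nu$ has total mass zero. So $|\int\psi_u\,d\nu|\ge L^{-2q}$ for some $u$. The expectation in \eqref{eq-indep} is a product of characteristic functions, and the $u$-th one is evaluated at a point of modulus at least $\Delta L^{-2q}/(mp^{2k})\ge1$. This proves the claim.

Let $Y=\avg_{Nt=\tau}\zeta_tX(t)$. By \eqref{eq-indep}, $\E\Tr(YY^*)^q$ has the same value as for independent uniform $\zeta_t$. Moreover, $N^{-2}\sum_tX(t)^2\preceq(\kappa/N)I=N^{-1/k}I$. By \eqref{eq-kh} and Markov's inequality,
\[
\Pr\big(\|Y\|>N^{-1/(4k)}\big)\le(8q)^qN^{p+1-q/(2k)}=(8q)^qN^{-p-2}.
\]
There are at most $N^{p+1}$ pairs $(\tau,\theta)$, so the total probability of failure tends to zero.
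\end{proof}

The next lemma splits a factor into a band-limited part, a part of small norm, and a part that is small relative to the mean.

\begin{lem}\label{lem-step}
Let $1\le j\le p$. Let $Y(t)$, $t\in T_j$, be matrices of one shape, with at most $N^{p+1}$ rows and $\|Y(t)\|\le1$. Put $S(\tau)=\avg_{Nt=\tau}Y(t)Y(t)^*$. Then there are a real $\varphi$, with spectrum in $\Omega(L,g,2q)$ and $|\varphi|\le p^{-2k}$, and matrices $Z=Z_0+Z_1+Z_2$ depending on $(z,\tau)\in\Z_R\times T_{j-1}$, such that
\[
ZZ^*=\avg_{Nt=\tau}Y(t)Y(t)^*\,\Phi\Big(\frac{2\pi z}R-\varphi(t)\Big)
\]
and
\begin{itemize}
\item[(a)] $Z_0Z_0^*\preceq2RS(\tau)$, and the spectrum of $Z_0$ in $z$ lies in $\{0,\ldots,\Delta\}$;
\item[(b)] $Z_1Z_1^*\preceq RS(\tau)$ and $\|Z_1\|^2\le R/\kappa$;
\item[(c)] $Z_2Z_2^*\preceq\eta S(\tau)$.
\end{itemize}
\end{lem}

\begin{proof}
For each $\tau$, let $P$ be the spectral projection of $S=S(\tau)$ onto the eigenvalues larger than $1/\kappa$. Put $S_P=PS$, and let $S_P^{-1/2}$ vanish on the kernel of $P$. On the fibre of $\tau$, define
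\[
X(t)=S_P^{-1/2}Y(t)Y(t)^*S_P^{-1/2}.
\]
These matrices have norm at most $\kappa$ and average $P$. Choose $\varphi$ by Lemma \ref{lem-seed}.

Fix $\tau$. The trigonometric polynomial $\Xi(x)=\avg_{Nt=\tau}X(t)\Phi(x-\varphi(t))$ is positive semidefinite for all real $x$. Let $\Xi_\Delta$ be its truncation to degree $\Delta$. By the choice of $\varphi$, we have $\|\Xi-\Xi_\Delta\|\le\eta/2$, and so
\[
\Xi\ \preceq\ \Xi_\Delta+\tfrac\eta2P\ \preceq\ \Xi+\eta P .
\]
Lemma \ref{lem-FR} gives $G$, with spectrum in $\{0,\ldots,\Delta\}$, such that $GG^*=S_P^{1/2}(\Xi_\Delta+\frac\eta2P)S_P^{1/2}$.

Now let $x=2\pi z/R$. Form $\tilde Z$ by placing the matrices $(\Phi(x-\varphi(t))/N)^{1/2}\,Y(t)$, $Nt=\tau$, side by side. Then $\tilde Z\tilde Z^*$ is the matrix required for $ZZ^*$, and $\tilde Z\tilde Z^*\preceq RS$. Also $P\tilde Z\tilde Z^*P=S_P^{1/2}\,\Xi\,S_P^{1/2}$. Therefore
\[
G(x)G(x)^*=P\tilde Z\tilde Z^*P+EE^*
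\]
for a square matrix $E$ with $EE^*\preceq\eta S_P$. Two matrices of the same shape whose rows have the same Gram matrix differ by a unitary factor on the right. Hence there is a unitary $O=O(z,\tau)$ with $[\,P\tilde Z\ \ E\,]\,O=[\,0\ \ G(x)\,]$. Put
\[
Z_0=[\,0\ \ G(x)\,],\qquad Z_1=[\,(I-P)\tilde Z\ \ \ 0\,]\,O,\qquad Z_2=-[\,0\ \ E\,]\,O .
\]
Their sum is $[\,\tilde Z\ \ 0\,]\,O$. Finally, $Z_0Z_0^*\preceq(R+\eta)S_P$, $Z_1Z_1^*\preceq R(I-P)S$, and $Z_2Z_2^*\preceq\eta S_P$. These inequalities give (a)--(c).
\end{proof}

Write $\chi(x)=\exp(2\pi ix/R)$. Call a coordinate of $\xi\in\Z_R^p$ \emph{low} if it lies in $\{0,\ldots,\Delta\}$, and call $\xi$ \emph{admissible} if it has at least $s$ low coordinates. We now apply Lemma \ref{lem-step} $p$ times.

\begin{lem}\label{lem-decomp}
Let $A(t)\succeq0$, $t\in T_p$, have order $K\le M$, with $\avg_tA(t)\preceq I$ and $\|A(t)\|\le\kappa^{p-s}$. Then there are $\varphi_1,\ldots,\varphi_p$ as in Lemma \ref{lem-step}, and matrices $V(z)=V_0(z)+V_1(z)$, $z\in\Z_R^p$, such that
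\begin{equation}\label{eq-VV}
V(z)V(z)^*=\avg_{t\in T_p}A(t)\prod_{j=1}^p\Phi\Big(\frac{2\pi z_j}R-\varphi_j(N^{j-1}t)\Big),
\end{equation}
all frequencies of $V_0$ are admissible, and $\|V_1(z)\|\le1/R$.
\end{lem}

\begin{proof}
Starting from $A_0=A$, define recursively, for $z\in\Z_R^j$, $z'\in\Z_R$ and $\tau\in T_{p-j-1}$,
\[
A_{j+1}(z,z';\tau)=\avg_{Nt=\tau}A_j(z;t)\,\Phi\Big(\frac{2\pi z'}R-\varphi_{j+1}(t)\Big).
\]
Then $A_p$ is the right side of \eqref{eq-VV}. For a word $\sigma\in\{0,1,2\}^j$, let $n_1(\sigma)$ and $n_2(\sigma)$ count its letters $1$ and $2$. Put $C_j=(3R)^{pj}$.

By induction on $j$, we choose $\varphi_1,\ldots,\varphi_j$ and matrices $W_{\sigma,\xi}(t)$ of one shape with $K$ rows, for $\sigma\in\{0,1,2\}^j$, $\xi\in\Z_R^j$ and $t\in T_{p-j}$, with these properties:
\begin{itemize}
\item[(i)] the sum $W=\sum_{\sigma,\xi}\chi(\xi\cdot z)W_{\sigma,\xi}(t)$ satisfies $WW^*=A_j(z;t)$;
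\item[(ii)] $W_{\sigma,\xi}=0$ unless $\xi_u$ is low for every $u$ with $\sigma_u=0$;
\item[(iii)] $\|W_{\sigma,\xi}(t)\|^2\le C_j\,\kappa^{p-s-n_1(\sigma)}$;
\item[(iv)] $\avg_tW_{\sigma,\xi}(t)W_{\sigma,\xi}(t)^*\preceq C_j\,\eta^{n_2(\sigma)}I$.
\end{itemize}
For $j=0$, take $A(t)^{1/2}$.

Suppose that the properties hold for some $j<p$. Put $\pi_\sigma^2=(3R)^jC_j\kappa^{p-s-n_1(\sigma)}$, and stack the $(3R)^j$ matrices $W_{\sigma,\xi}(t)/\pi_\sigma$ vertically to form $Y(t)$. By (iii), $\|Y(t)\|\le1$. By \eqref{eq-par}, $Y(t)$ has at most $N^{p+1}$ rows. Lemma \ref{lem-step} supplies $\varphi_{j+1}$ and $Z_0,Z_1,Z_2$. For $v\in\{0,1,2\}$, expand
\[
Z_v(z',\tau)=\sum_{\xi'\in\Z_R}\chi(\xi'z')\hat Z_v(\xi',\tau).
\]
Define $W_{(\sigma,v),(\xi,\xi')}(\tau)$ to be $\pi_\sigma$ times the block row of $\hat Z_v(\xi',\tau)$ with index $(\sigma,\xi)$.

Let $\Gamma(z)$ be the row of blocks $\pi_\sigma\chi(\xi\cdot z)I$. The old sum in (i) is $\Gamma(z)Y(t)$, and the new one is $\Gamma(z)Z(z',\tau)$. The formula for $ZZ^*$ therefore gives (i). Property (ii) follows from (a), since a zero block row of $Y$ gives a zero diagonal block of $S$, and thus a zero block row of each $Z_v$.

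By Parseval's identity, $\hat Z_v\hat Z_v^*\preceq\avg_{z'}Z_vZ_v^*$. Taking diagonal blocks in (a)--(c), we find that each new matrix $W'=W_{(\sigma,v),(\xi,\xi')}(\tau)$ satisfies
\[
W'W'^*\preceq b_v\avg_{Nt=\tau}W_{\sigma,\xi}(t)W_{\sigma,\xi}(t)^*,\qquad (b_0,b_1,b_2)=(2R,R,\eta).
\]
This proves (iv), and it proves (iii) for $v\ne1$. For $v=1$, part (b) gives $\|W'\|^2\le\pi_\sigma^2R/\kappa$, which implies (iii). The induction is complete.

At $j=p$, the set $T_0$ is a single point. Let $V$ be the sum in (i). Let $V_0$ collect the terms whose word has at least $s$ zeros, so that its frequencies are admissible by (ii). Every other word has $n_2(\sigma)\ge1$ or $n_1(\sigma)\ge p-s+1$. By (iii) and (iv), its terms have squared norm at most $C_p\max\{\eta,\kappa^{-1}\}$. Thus \eqref{eq-par} gives $\|V_1\|^2\le(3R)^{2p+p^2}\eta\le R^{-2}$.
\end{proof}

\section{Error Analysis}\label{sec5}

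Our test functions are built from Robinson's polynomial \cite{Rez},
\[
\mathcal R(y)=y_1^6+y_2^6+1+3y_1^2y_2^2-y_1^4y_2^2-y_1^2y_2^4-y_1^4-y_2^4-y_1^2-y_2^2 .
\]
It is nonnegative by Schur's inequality for $(y_1^2,y_2^2,1)$. It equals $1$ at the origin and vanishes at the other eight points of $\{-1,0,1\}^2$. A cubic that vanishes at those eight points also vanishes at the origin; this is Hilbert's argument that such a polynomial is not a sum of squares. We need a version of it for polynomials of higher degree.

\begin{lem}\label{lem-stencil}
Let $J=60kp$. There is a finitely supported family of real numbers $(\lambda_y)_{y\in\Z^2}$, depending only on $k$, such that $\lambda_0=1$,
\[
\sum_{y\ne0}|\lambda_y|\sqrt{\mathcal R(y)}\le\frac1{3k},\qquad\text{and}\qquad \sum_y\lambda_ye^{iv\cdot y}=O(\|v\|^J)\quad(v\in\R^2).
\]
\end{lem}

\begin{proof}
Put $d(0)=1$ and $d(\pm1)=-\frac12$. For a positive integer $\rho$, let
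\[
\mu_\rho=\sum_{y\in\{-1,0,1\}^2}d(y_1)d(y_2)\,\delta_{\rho y}.
\]
This measure annihilates all monomials of degree at most $3$, since one of their two exponents is at most $1$. Its value on a monomial of degree $b$ is $\rho^b$ times the value of $\mu_1$.

Solve the Vandermonde system $\sum_{u=1}^J\gamma_uu^b=-\rho^{-b}$, $b=4,\ldots,J+3$. Its solution satisfies $\gamma_u=O(\rho^{-4})$. The measure $\mu_1+\sum_u\gamma_u\mu_{u\rho}$ annihilates all polynomials of degree at most $J+3$, and its mass at the origin is $1+O(\rho^{-4})$. The other atoms of $\mu_1$ are zeros of $\mathcal R$. The remaining atoms have mass $O(\rho^{-4})$, and $\sqrt{\mathcal R}=O(\rho^3)$ there. Fix $\rho$ large and divide by the mass at the origin. The last assertion follows from Taylor's formula.
\end{proof}

For $y=(y^1,\ldots,y^k)\in(\R^2)^k$, put $\mathcal R_k(y)=\prod_j\mathcal R(y^j)$. For integer $y$, put $\Lambda_y=\prod_j\lambda_{y^j}$. Then $\Lambda_0=\mathcal R_k(0)=1$, and
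\begin{equation}\label{eq-half}
\sum_{y\ne0}|\Lambda_y|\sqrt{\mathcal R_k(y)}\le\Big(1+\frac1{3k}\Big)^k-1<\frac12 .
\end{equation}

Let $U$ be the $p\times2k$ matrix with rows $(1,j,\ldots,j^{2k-1})$, $j=1,\ldots,p$. All its minors of order $2k$ are nonzero. Let $Q$ be their least common multiple. Since the prime $R$ exceeds $Q$, the matrix $U$ has full column rank over $\Z_R$. Put
\[
H=\lfloor R/\Delta^2\rfloor,\qquad h=2\pi QH/R,
\]
so that $h$ is of order $\Delta^{-2}$. For $B\succeq0$ and $b\in\Z_R^{2k}$, define a seminorm on matrix functions by
\[
[V]_{B,b}^2=\avg_{z:\ U^\top z=b}\|B^{1/2}V(z)\|_F^2 .
\]

\begin{lem}\label{lem-ineq}
If all frequencies of $V_0$ are admissible, then, for all $B\succeq0$ and $b\in\Z_R^{2k}$,
\[
[V_0]_{B,b}\le\sum_{y\ne0}|\Lambda_y|\,[V_0]_{B,\,b+QHy}+O\Big(\Delta^{-J}R^p\sqrt{\Tr B}\,\max_z\|V_0(z)\|\Big).
\]
\end{lem}

\begin{proof}
Choose one representative $\xi$ in each coset of $U\Z_R^{2k}$ in $\Z_R^p$, and put
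\[
G_\xi(w)=\sum_{\theta\in\Z_R^{2k}}B^{1/2}\hat V_0(\xi+U\theta)\,\chi(\theta\cdot w).
\]
Then $B^{1/2}V_0(z)=\sum_\xi\chi(\xi\cdot z)G_\xi(U^\top z)$. Characters from different cosets are orthogonal on each fibre of $U^\top$. Hence
\begin{equation}\label{eq-parseval}
[V_0]_{B,w}^2=\sum_\xi\|G_\xi(w)\|_F^2 .
\end{equation}

We first show that the admissible frequencies of one coset form at most $k$ clusters. Call two of them \emph{related} if they have at least $2k$ low coordinates in common. If $k+1$ of them were pairwise unrelated, their sets of low coordinates would cover at least
\[
(k+1)s-\binom{k+1}2(2k-1)>ks=p
\]
indices, which is impossible. Take a maximal pairwise unrelated family, and pad it arbitrarily to length $k$. We obtain $\theta_1,\ldots,\theta_k$ such that every admissible $\xi+U\theta$ is related to some $\xi+U\theta_j$.

For such $\theta$ and $j$, the vector $U(\theta-\theta_j)$ has $2k$ coordinates in $\{-\Delta,\ldots,\Delta\}$ modulo $R$. Multiplying by the adjugate of the corresponding submatrix of $U$, we get
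\begin{equation}\label{eq-cluster}
Q(\theta-\theta_j)\equiv v\pmod R\qquad\text{for an integer vector $v$ with }\|v\|=O(\Delta).
\end{equation}

We now use the $j$-th factor of $\Lambda$ to suppress the $j$-th cluster. Split each vector into $k$ pairs, $\theta=(\theta^1,\ldots,\theta^k)$, and put $\theta_*=(\theta_1^1,\theta_2^2,\ldots,\theta_k^k)$. In the sum
\[
\sum_y\Lambda_y\,\chi(-QH\theta_*\cdot y)\,G_\xi(b+QHy),
\]
the term $B^{1/2}\hat V_0(\xi+U\theta)\chi(\theta\cdot b)$ has the coefficient
\[
\prod_{j=1}^k\ \sum_{y^j\in\Z^2}\lambda_{y^j}\,\chi\big(QH(\theta^j-\theta_j^j)\cdot y^j\big).
\]
All factors are $O(1)$. If $\xi+U\theta$ is admissible, then \eqref{eq-cluster} and Lemma \ref{lem-stencil} show that one factor is $O((\Delta H/R)^J)=O(\Delta^{-J})$. Separating the term $y=0$ gives
\[
\|G_\xi(b)\|_F\le\sum_{y\ne0}|\Lambda_y|\,\|G_\xi(b+QHy)\|_F+O(\Delta^{-J})\sum_\theta\|B^{1/2}\hat V_0(\xi+U\theta)\|_F .
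\]
The weights $|\Lambda_y|$ do not depend on the coset. Take the Euclidean norm over $\xi$ and use \eqref{eq-parseval}. The error terms involve $R^p$ Fourier coefficients in total, and each has norm at most $\sqrt{\Tr B}\max_z\|V_0(z)\|$.
\end{proof}

We can now prove the lower bound for the sparse moment problem.

\begin{proof}[Proof of Theorem \ref{thm-sparse}]
Suppose that the matrices exist with $K<M^{1-3/k}$. Their error is at most $M^{-1/k}\le1/R$.

\emph{Step 1: normalization.} Let $S=\avg_{t\in T_p}A(t)$. Restrict to the range of $S$, and replace $A(t)$ and $B(f)$ by $S^{-1/2}A(t)S^{-1/2}$ and $S^{1/2}B(f)S^{1/2}$. The traces of the products do not change. Now $\avg_tA(t)=I$, and consequently $\Tr B(f)\le2$.

Call $t$ \emph{exceptional} if $\Tr A(t)>KR$. At most a fraction $1/R$ of $T_p$ is exceptional. Replace $A(t)$ by zero at these points. Then
\[
\|A(t)\|\le KR\le M^{1-2/k}\le M^{(1-1/k)^2}=\kappa^{p-s},
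\]
so Lemma \ref{lem-decomp} gives $\varphi_1,\ldots,\varphi_p$ and $V=V_0+V_1$.

\emph{Step 2: the test polynomials.} Put
\[
w(t)=U^\top\big(\varphi_1(t),\varphi_2(Nt),\ldots,\varphi_p(N^{p-1}t)\big)^\top .
\]
Since $|\varphi_j|\le p^{-2k}$, we have $w(t)\in[-1,1]^{2k}$. For $b\in\Z_R^{2k}$, let $\beta(b)\in(-\pi,\pi]^{2k}$ represent $2\pi b/R$, and define
\[
f_b(t)=h^{6k}\,\mathcal R_k\Big(\frac{w(t)-\beta(b)}h\Big)\ge0 .
\]
This is a polynomial of degree $6k$ in $w(t)-\beta(b)$, with coefficients $O(1)$. Hence $f_b=O(1)$, and its spectrum lies in $\Omega(L,pg,12kq)=\Omega$. Apply the hypothesis to a constant multiple of $f_b$. We obtain $B_b\succeq0$ with $\Tr B_b=O(1)$ and
\begin{equation}\label{eq-approx}
\Tr(A(t)B_b)-f_b(t)=\begin{cases}O(1/R),& t\text{ not exceptional},\\ O(1),& t\text{ exceptional}.\end{cases}
\end{equation}

\emph{Step 3: evaluation.} For $y$ in the finite support of $\Lambda$, put
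\[
I_y=\avg_{b\in\Z_R^{2k}}[V]^2_{B_b,\,b+QHy}.
\]
Choose $t\in T_p$ uniformly. Given $t$, choose $z_1,\ldots,z_p\in\Z_R$ independently, with probabilities $R^{-1}\Phi(2\pi z_j/R-\varphi_j(N^{j-1}t))$. Each fibre of $U^\top$ has $R^{p-2k}$ points, so \eqref{eq-VV} gives
\[
I_y=\E\,\Tr\big(A(t)B_{b}\big),\qquad\text{where } b=U^\top z-QHy .
\]
By \eqref{eq-fejer}, with probability $1-O(R^{-1/2})$, every angle $2\pi z_j/R$ is within $R^{-1/2}$ of $\varphi_j(N^{j-1}t)$. On this event,
\[
\beta(b)=w(t)-hy+O(R^{-1/2}).
\]
Indeed, this holds modulo $2\pi$, and the right side lies in $(-\pi,\pi)^{2k}$. Together with \eqref{eq-approx}, it follows that
\begin{equation}\label{eq-Iy}
I_y=h^{6k}\mathcal R_k(y)+O(R^{-1/2})=h^{6k}\big(\mathcal R_k(y)+o(1)\big),
\end{equation}
because $R^{-1/2}\le\Delta^{-13k}$ and $h^{6k}$ is of order $\Delta^{-12k}$.

\emph{Step 4: the contradiction.} By \eqref{eq-VV}, $\|V(z)\|^2\le R^p$, so $\|V_0(z)\|\le R^p$. Also $[V_1]_{B_b,w}=O(1/R)$ for all $b$ and $w$. Apply Lemma \ref{lem-ineq} with $B=B_b$, and take the root mean square over $b$. This yields
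\[
\sqrt{I_0}\le\sum_{y\ne0}|\Lambda_y|\sqrt{I_y}+O\big(\Delta^{-J}R^{2p}+R^{-1}\big).
\]
Here $\Delta^{-J}R^{2p}=O(\Delta^{-8kp})$, so the last term is $o(h^{3k})$. Divide by $h^{3k}$ and use \eqref{eq-half} and \eqref{eq-Iy}. We obtain $1\le\frac12+o(1)$, which is false for large $L$.
\end{proof}

We return to Program $(P)$. Given $0<\delta\le1$, put $k=\lceil12/\delta\rceil$ and take $l,D$ from Theorem \ref{thm-sparse}. Note that $(1-3/k)^{-1}\le1+\delta/3$. For $L>2D$, let $\psi^L_1,\ldots,\psi^L_m$ list the functions $\cos\omega t$ and $\sin\omega t$ with $0<\omega\in\Omega(L,l,D)$. Their degrees are at most $L^l$, and $m$ does not depend on $L$. We set
\[
n_0(\delta)=m+3 .
\]
Every $f\in\mathcal P(\Omega(L,l,D))$ has the form $f=f_0+\sum_{j=1}^mf_j\psi_j^L$, with $0\le f_0\le1$ and $|f_j|\le1$. We denote the slack of the constraint with index $t$ by
\[
s_t(x)=1-\sum_ja_j(t)x_j .
\]
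If all $|a_j|\le2$, then $s_t$ is $2\sqrt n$-Lipschitz.

\begin{proof}[Proof of Theorem \ref{thm-class}]
For the upper bound, put $d=K-2n-1$. Choose trigonometric polynomials $\tilde a_j$ of degree at most $d$ with $|a_j-\tilde a_j|\le e_d$. By the scalar Fej\'er--Riesz theorem, nonnegativity of $1-\sum_j\tilde a_jx_j$ is expressed by linear equations and one positive semidefinite matrix of order $d+1$. This is the dual of the Toeplitz constraint used in \cite{XDY}. Together with the box, it describes $F(\tilde a)$ with size $K$. Division by $1+ne_d$ maps each of $F(a)$ and $F(\tilde a)$ into the other, so their Hausdorff distance is at most $n^{3/2}e_d$.

For the lower bound, let $L$ be the least integer for which $M=L^l$ satisfies $M^{1-3/k}>K+1$. For large $K$, we have $M\le K^{1+\delta/2}$. Put $\gamma=e_{\lceil K^{1+\delta}\rceil}$, and define
\[
a_j=\gamma\psi_j^L\quad(j\le m),\qquad a_{m+1}=2,\qquad a_j=0\quad(j>m+1).
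\]
These functions have degree at most $M$, and $\gamma\le e_d$ for $d\le M$. Hence $a\in\mathcal A_n(e)$.

For $f\in\mathcal P(\Omega(L,l,D))$, the point
\[
x_f=\big(-f_1,\ldots,-f_m,\ (1-\gamma f_0)/2,\ 0,\ldots,0\big)
\]
lies in the box and satisfies $s_t(x_f)=\gamma f(t)$. Thus $x_f\in F(a)$. If $E_K(a)<\gamma M^{-1/k}/(4\sqrt n)$, then Lemma \ref{lem-fact}, followed by division by $\gamma$, gives matrices of order $K+1$ that contradict Theorem \ref{thm-sparse}. Therefore
\[
E_K(a)\ge\frac{\gamma M^{-1/k}}{4\sqrt n}\ge\frac{\gamma K^{-\delta/8}}{4\sqrt n}\ge K^{-\delta}\gamma
\]
for large $K$.
\end{proof}

\section{A Hard Example}\label{sec6}

The instance in the last proof depends on $K$. To obtain a single instance, we place such data on disjoint intervals, and use two more variables to isolate each interval. We keep $k,l,D,m$ as above, and fix $r\ge1$ and $n\ge m+3$.

\begin{exam}\label{ex-1}
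Let $\vartheta:\R\to[0,1]$ be smooth, supported in $(1,2)$, and equal to $1$ on $[4/3,5/3]$. Put
\[
L_\nu=2^{\nu^2},\qquad M_\nu=L_\nu^l,\qquad \alpha_\nu=2^{-(r+1)\nu},\qquad \gamma_\nu=\alpha_\nu^3M_\nu^{-r},
\]
and write $\vartheta_\nu(t)=\vartheta(2^\nu t)$ and $\psi_{\nu,j}(t)=\psi_j^{L_\nu}(6\pi2^\nu t)$. Choose $\nu_0\ge1$ such that, for $\nu\ge\nu_0$, Theorem \ref{thm-sparse} applies to $L_\nu$, $L_\nu>2D$, and $m\gamma_\nu\le\alpha_\nu^2/4$. On $[0,2\pi]$, define
\[
a_j=\sum_{\nu\ge\nu_0}\gamma_\nu\vartheta_\nu\psi_{\nu,j}\ \ (j\le m),\qquad
a_{m+1}=\sum_{\nu\ge\nu_0}\alpha_\nu\vartheta_\nu,\qquad
a_{m+2}=\sum_{\nu\ge\nu_0}\alpha_\nu^2\vartheta_\nu,\qquad a_{m+3}=2,
\]
and let any remaining $a_j$ be zero.
\end{exam}

\begin{proof}[Proof of Theorem \ref{thm-single}]
The $\nu$-th term of each series in Example \ref{ex-1} is supported in $(2^{-\nu},2^{1-\nu})$, and its $C^r$ norm is
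\[
O\big(2^{r\nu}(\alpha_\nu+\gamma_\nu M_\nu^r)\big)=O(2^{-\nu}).
\]
So the data extend to periodic $C^r$ functions, and they are bounded by $2$.

Fix $\nu\ge\nu_0$ and $f\in\mathcal P(\Omega(L_\nu,l,D))$. The point
\[
x_f=\big(-f_1,\ldots,-f_m,\ 2\alpha_\nu,\ -1,\ (1-\alpha_\nu^2-\gamma_\nu f_0)/2,\ 0,\ldots,0\big)
\]
lies in the box. Outside the supports of all the $\vartheta_\mu$, its slack is $\alpha_\nu^2+\gamma_\nu f_0\ge0$. On the support of $\vartheta_\mu$, it is
\[
s_t(x_f)=(1-\vartheta_\mu)(\alpha_\nu^2+\gamma_\nu f_0)+\vartheta_\mu\Big[(\alpha_\mu-\alpha_\nu)^2+\gamma_\nu f_0+\gamma_\mu\sum_{j=1}^mf_j\psi_{\mu,j}(t)\Big].
\]
If $\mu\ne\nu$, the bracket is nonnegative, because $(\alpha_\mu-\alpha_\nu)^2\ge\alpha_\mu^2/4\ge m\gamma_\mu$. If $\mu=\nu$, it equals $\gamma_\nu f(6\pi2^\nu t)\ge0$. Hence $x_f\in F(a)$.

For $2^\nu t\in[4/3,5/3]$, the slack is exactly $\gamma_\nu f(6\pi2^\nu t)$, and the argument of $f$ runs through a full period. Lemma \ref{lem-fact} and Theorem \ref{thm-sparse} therefore give
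\[
E_K(a)\ge\frac{\gamma_\nu M_\nu^{-1/k}}{4\sqrt n}\qquad\text{whenever } M_\nu^{1-3/k}>K+1 .
\]
For large $K$, take the least such $\nu$. Since $M_\nu=M_{\nu-1}^{1+o(1)}$, we have $M_\nu\le K^{1+\delta/3+o(1)}$. Since $\alpha_\nu=M_\nu^{-o(1)}$, we conclude that
\[
E_K(a)\ge M_\nu^{-r-1/k-o(1)}\ge K^{-r(1+\delta/12)(1+\delta/3)-o(1)}\ge K^{-r(1+\delta)}
\]
for all sufficiently large $K$.
\end{proof}

\section{Conclusions}\label{sec7}

We have shown that the exponents attained by the trigonometric moment method cannot be improved for all fixed numbers of variables, whatever semidefinite program is used in its place. For $C^r$ data, one constraint system shows this, up to a factor $1+\delta$ in the exponent, at all large sizes simultaneously. The obstruction is already present in a trigonometric moment problem with boundedly many prescribed moments.

Our results do not determine $\rho_n(r)$ for any particular $n$. The dimension $n_0(\delta)$ produced by the proof is very large, so much faster rates remain possible for programs with few variables, or under nondegeneracy assumptions on the data. It would be interesting to find the true order of $\rho_n(r)-r$. It also remains open whether the lower bound for the analytic class is attained by a single analytic instance.

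\end{document}
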